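\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Exa}{Example}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\oT}{\overline{\Theta}}
\newcommand{\D}{\mathtt{D}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{A Short Convergence Proof for the EM Algorithm\\
on Mixture Models of Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of He and Wai for the batch
expectation-maximization (EM) algorithm on a mixture model of graph signals.
The theorem gives a sublinear stationarity rate when the difference between the
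objective and its surrogate has a Lipschitz gradient. We prove it in full, with
the original constants, by evaluating this difference on one line segment.
Neither a descent lemma nor a sum over iterations is needed. The proof is short
because it shows that the hypothesis holds only for a single graph, where EM is
optimal after one step. For several graphs, we prove the same rate without a
Lipschitz hypothesis, with an explicit constant depending on the smallest
mixture weight. This recovers the original order of convergence under a
localized hypothesis that can be satisfied. An example shows that the rate can
fail when a weight tends to zero.
\end{abstract}

\begin{IEEEkeywords}
expectation maximization, mixture of graph signals, majorization-minimization,
convergence rate
\end{IEEEkeywords}

\section{Introduction}
Signals measured on a network are often generated by one of several unknown
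graphs. He and Wai \cite{hw} modeled such data as a mixture with a low-rank plus
sparse prior, and fitted it with the EM algorithm \cite{dlr}. Their main
guarantee \cite[Proposition~1]{hw} states that the objective never decreases,
and that an $\mathcal{O}(\sqrt{L/K})$-stationary point is found within $K$
iterations. Here, $L$ is a Lipschitz constant for the gradient of the difference
between the objective and its surrogate.

The simplest earlier proof known to us is the argument of Mairal
\cite[Proposition~2.5]{mairal}, which is followed in \cite{hw}; see
\cite{ks,misso} for related analyses. It sums the surrogate errors over the
iterations, converts each error into a gradient bound by applying the descent
lemma at an auxiliary point, and then invokes the first-order condition of the
{\sf M}-step. Its smoothness assumption is known to be restrictive. Mairal
\cite[Sec.~2.3.5]{mairal} cautioned that EM surrogates need not satisfy it.
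Kunstner et al.\ \cite{kks} showed that smoothness fails for Gaussian mixtures
with learned covariances, and proved rates in Kullback--Leibler (KL) divergence
instead. Another line of work writes EM as a KL proximal method \cite{ch} and
obtains asymptotic stationarity under non-smooth penalties \cite{chp}.

This paper starts from the KL formula of \cite{ch} and makes the cautions in
\cite{mairal,kks} quantitative. When all the mixture components coincide, the
posterior probabilities equal the mixture weights. The difference function is
then a sum of logarithms, whose curvature can be read off. The contributions are
as follows:
\begin{itemize}
\item We prove \cite[Proposition~1]{hw} from this one calculation. It shows that
the Lipschitz hypothesis fails for every dataset once there are two or more
graphs. With one graph, both quantities to be bounded are zero.
\item The theorem as stated thus gives no rate for a proper mixture, so we also
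prove a bound for any number of graphs. Combined with the same calculation, it
gives the rates of \cite{hw} when Lipschitz continuity is imposed only away from
the boundary of the simplex.
\item We give a scalar example in which the stationarity measures of \cite{hw}
do not tend to zero. Hence the hypothesis cannot simply be deleted.
\end{itemize}

\noindent\textbf{Organization.} Sec.~\ref{sec:prob} recalls the estimation
problem. Sec.~\ref{sec:batch} states the convergence theorem and its extension.
Sec.~\ref{sec:online} records the companion result on online EM. The proofs are
in the appendices, of which only Appendix~\ref{app:main} is needed for the
theorem of \cite{hw}.

\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, with
matrices and parameter tuples treated as vectors. The $\ell_1$ and nuclear norms
are $\|\cdot\|_1$ and $\|\cdot\|_\star$, and $\odot$ is the entrywise product.
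For an array $a=(a_{tc})$, we set
$\A[a]:=\frac1m\sum_{t=1}^m\sum_{c=1}^C a_{tc}$. Operations inside $\A[\cdot]$
are entrywise. A logarithmic term with coefficient zero is taken to be zero.

\section{Problem Statement}\label{sec:prob}
There are $C\geq1$ graphs on $n$ nodes and $m$ samples. Sample $t$ consists of a
signal $\bm y_t\in\mathbb{R}^n$, an excitation parameter
$\bm z_t\in\mathbb{R}^r$ and a mask $\bm\Omega_t\in\{0,1\}^n$. The unknown is
$\Theta=\{\{\bm L_c\}_{c=1}^C,\bm B_\rho,\{P_c\}_{c=1}^C\}$. It ranges over the
set $\fT$ in which $\bm L_c,\bm B_\rho\in\mathbb{R}^{n\times r}$ are free and
the weights satisfy $P_c\geq0$, $\sum_cP_c=1$. For a noise level $\sigma>0$,
define the residuals, component likelihoods and posterior probabilities
\begin{equation}\label{eq:defs}
\bm e_{tc}=\bm y_t-\bm\Omega_t\odot(\bm L_c+\bm B_\rho)\bm z_t,\qquad
f_{tc}=e^{-\|\bm e_{tc}\|^2/(2\sigma^2)},\qquad
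p_{tc}(\Theta)=\frac{P_cf_{tc}}{\sum_{c'}P_{c'}f_{tc'}}.
\end{equation}

\noindent\textbf{MAP Estimation.} Let
$R(\Theta)=\lambda_S\|\bm B_\rho\|_1+\lambda_L\sum_c\|\bm L_c\|_\star$ with
$\lambda_S,\lambda_L\geq0$. Up to an additive constant, the maximum a posteriori
(MAP) problem of \cite{hw} is
\begin{equation}\label{eq:map}
\max_{\Theta\in\fT}~\cL(\Theta):=
\frac1m\sum_{t=1}^m\log\Big(\sum_{c=1}^CP_cf_{tc}\Big)-R(\Theta).
\end{equation}
Note that $\cL\leq0$. As in \cite{hw}, stationarity is measured through the
one-sided directional derivative $\cL'$ by
\begin{equation}
g(\tT):=\sup_{\Theta\in\fT}\frac{\cL'(\tT;\Theta-\tT)}{\|\Theta-\tT\|},
\qquad\text{where }0/0:=0.
\end{equation}

\section{Batch EM Algorithm}\label{sec:batch}
Put $\ell_{tc}(\Theta)=\log(P_cf_{tc})$. Given $\tT\in\fT$, the {\sf E}-step
computes $q=p(\tT)$, which defines the surrogate
\begin{equation}\label{eq:sur}
\tL(\Theta|\tT)=\A\big[q\,(\ell(\Theta)-\log q)\big]-R(\Theta).
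\end{equation}
This is the surrogate of \cite{hw}, with the additive constant that makes it
tight at $\tT$. Starting from $\Theta^0\in\fT$, the {\sf M}-steps
select\footnote{If the algorithm is initialized with posterior probabilities, we
call its first parameter estimate $\Theta^0$.}
\begin{equation}\label{eq:em}
\Theta^k\in\operatorname*{arg\,max}_{\Theta\in\fT}\tL(\Theta|\Theta^{k-1}),
\qquad k\geq1.
\end{equation}
Write $p=p(\Theta)$. Since
$\ell_{tc}=\log p_{tc}+\log\sum_{c'}P_{c'}f_{tc'}$, the difference function has
the familiar KL form \cite{dlr,ch}:
\begin{equation}\label{eq:kl}
\D(\Theta|\tT):=\cL(\Theta)-\tL(\Theta|\tT)=\A\big[q\log(q/p)\big]
\geq\A[q-p]=0,
\end{equation}
where we used $\log x\geq1-1/x$. The KL expression is smooth in $\Theta$
wherever all weights are positive, and $\nabla\D$ denotes its gradient in
$\Theta$. All statements below also hold if the gradient is taken within the
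hyperplane $\sum_cP_c=1$.

For $0<\delta<1/C$, let $\fP_\delta\subset\fT$ consist of the parameters whose
matrices are all zero and whose weights are all at least $\delta$. The key
observation is:
\begin{Lemma}\label{lem:curv}
Let $C\geq2$ and $\tT\in\fT$. If $\nabla\D(\cdot|\tT)$ is $L$-Lipschitz on
$\fP_\delta$, then $L\geq1/(2C\delta^2)$.
\end{Lemma}

The theorem of He and Wai follows at once. We state it with the constants
obtained in \cite[Appendix~A]{hw}, setting
$\Delta:=\sup_{\fT}\cL-\cL(\Theta^0)<\infty$.
\begin{Prop}\label{prop:main}
Every sequence generated by \eqref{eq:em} has the following properties.
\begin{enumerate}
\item $\cL(\Theta^k)\geq\cL(\Theta^{k-1})$ for all $k\geq1$.
\item $\cL'(\tT;\Theta-\tT)$ exists for all $\Theta,\tT\in\fT$. If
$\nabla\D(\cdot|\tT)$ is $L$-Lipschitz continuous, then for every $K\geq1$,
\begin{equation}\label{eq:rate}
\min_{1\leq k\leq K}\|\nabla\D(\Theta^k|\Theta^{k-1})\|^2\leq\frac{2L\Delta}{K},
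\qquad
\min_{1\leq k\leq K}g(\Theta^k)\leq\sqrt{\frac{2L\Delta}{K}}.
\end{equation}
\end{enumerate}
\end{Prop}
Both results are proved in Appendix~\ref{app:main}. The Lipschitz hypothesis is
used for just one $\tT$, and only at points of $\fT$ with positive weights. The
proof gives more than \eqref{eq:rate}: under this hypothesis, $C=1$ and
$\Theta^1$ is a global maximizer of \eqref{eq:map}.

\begin{Remark}
The simplification relies on the mixture structure. It does not shorten the
argument of \cite{mairal} for general surrogates, where the Lipschitz hypothesis
has many nontrivial instances.
\end{Remark}

\subsection{Extension to Multiple Graphs}
A natural way to make the hypothesis satisfiable for $C\geq2$ is to impose it
only on a region containing the iterates, where the matrices lie in a ball about
zero and the weights are at least $\delta$. The proof in \cite{hw} does not
cover this version as written, since its auxiliary point
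$\Theta^k-\frac1L\nabla\D(\Theta^k|\Theta^{k-1})$ may leave the region. The next
result covers it, because every such region contains $\fP_\delta$. Define
\begin{equation}
Z:=\max_t\|\bm z_t\|,\qquad
\kappa:=\frac{4Z^2}{\sigma^2}\big(\log C-\cL(\Theta^0)\big)\geq0.
\end{equation}
\begin{Prop}\label{prop:ext}
Let $\Theta^0$ have positive weights. Then so does every $\Theta^k$, and
$g(\Theta^k)\leq\|\nabla\D(\Theta^k|\Theta^{k-1})\|$ for $k\geq1$. If
$\delta\in(0,1/C)$ is any lower bound on the weights of
$\Theta^1,\dots,\Theta^K$, then
\begin{equation}\label{eq:free}
\min_{1\leq k\leq K}\|\nabla\D(\Theta^k|\Theta^{k-1})\|^2
\leq\frac{4(\delta^{-2}+\kappa)\Delta}{K}.
\end{equation}
If moreover $\nabla\D(\cdot|\Theta^0)$ is $L$-Lipschitz on $\fP_\delta$, then
\begin{equation}\label{eq:local}
\min_{1\leq k\leq K}\|\nabla\D(\Theta^k|\Theta^{k-1})\|^2
\leq8C(1+\kappa)\Delta\,\frac{L}{K}.
\end{equation}
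\end{Prop}
See Appendix~\ref{app:ext} for the proof, which is comparable in length to the
one in \cite{hw}. A finite $L$ always exists in \eqref{eq:local}, as
$\D(\cdot|\Theta^0)$ is smooth near the compact convex set $\fP_\delta$. The
factor $8C(1+\kappa)\Delta$ is independent of $L$, $\delta$ and $K$. Thus the
rates $\mathcal{O}(L/K)$ and $\mathcal{O}(\sqrt{L/K})$ hold under the localized
hypothesis, for any number of graphs.

Some control on the weights is necessary, as shown below.
\begin{Exa}\label{ex:bad}
Take $C=2$, $n=r=m=1$, $\sigma=z_1=\Omega_1=\lambda_L=1$ and $y_1=\lambda_S=2$,
and omit the index $t$. Start from zero matrices and weights $(2/3,1/3)$, so
that the first {\sf E}-step gives $q_1=2/3$. Whenever $2/3\leq q_1<1$, the
concave {\sf M}-step is solved by
\[
(P_1,P_2)=(q_1,q_2),\qquad L_1=2-1/q_1>0,\qquad L_2=B_\rho=0.
\]
Indeed, the residuals $e_1=1/q_1$, $e_2=2$ satisfy the optimality conditions
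$q_1e_1=\lambda_L$, $|q_2e_2|<\lambda_L$ and $|q_1e_1+q_2e_2|<\lambda_S$. At
this point $f_2/f_1\leq e^{-7/8}<1/2$, so the next {\sf E}-step at least halves
$q_2/q_1$. By induction, every $\Theta^k$ with $k\geq1$ has the above form, and
$P_2\to0$. Moving the weights towards $(1,0)$ gives
\[
\|\nabla\D(\Theta^k|\Theta^{k-1})\|\geq g(\Theta^k)\geq
\frac{f_1-f_2}{\sqrt2\,(P_1f_1+P_2f_2)}>\frac1{2\sqrt2},\qquad\forall~k\geq1.
\]
\end{Exa}
The example concerns these two measures along the iterates. It is consistent
with stationarity of limit points on the boundary, for which we refer to
\cite{chp}.

\section{Online EM Algorithm}\label{sec:online}
For completeness, we note that \eqref{eq:kl} also yields the fixed point result
\cite[Proposition~2]{hw}. The argument is essentially that of \cite{cm,hw}, and
we claim no novelty for it.

Replace sample averages by expectations over a random tuple
$(\bm y,\bm z,\bm\Omega)$ with finite second moments, and restrict to positive
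weights. The objective is $\cL(\Theta)-\epsilon\sum_c\log P_c$, where we allow
either sign of $\epsilon$. The online algorithm tracks the statistics
\[
\bm S(\Theta)=\big(\EE[p_c],~\EE[p_c(\bm\Omega\odot\bm y)\bm z^\top],~
\EE[p_c\Omega_i\bm z\bm z^\top]\big)_{c,i}.
\]
Expanding the square in \eqref{eq:sur} shows that $\bm S(\oT)$ determines, up to
a constant, the {\sf M}-step objective
$Q(\Theta):=\tL(\Theta|\oT)-\epsilon\sum_c\log P_c$. The pair
$(\oT,\bm S(\oT))$ is a fixed point when $\oT$ maximizes $Q$.
\begin{Prop}\label{prop:online}
If $(\oT,\bm S(\oT))$ is a fixed point, then $\oT$ is stationary for the
objective. The converse holds whenever $Q$ has a maximizer, and in particular
when it has a unique one.
\end{Prop}
The proof is in Appendix~\ref{app:online}.

\section{Conclusions}
The batch EM theorem of \cite{hw} follows from the curvature of the difference
function on one segment, which shows that its hypothesis confines the model to a
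single graph. For several graphs, the same rate holds with an explicit constant
as long as the weights stay away from zero, and it can fail otherwise.

\appendices
\section{Proofs of Lemma~\ref{lem:curv} and Proposition~\ref{prop:main}}
\label{app:main}
\noindent\textbf{Lemma~\ref{lem:curv}.} Let $q=p(\tT)$. As $\A[q]=1$, we may
relabel the graphs so that $a:=\frac1m\sum_tq_{t1}\geq1/C$. For
$s\in[\delta,1/C]$, let $\Theta_s\in\fP_\delta$ have weights
$(s,\frac{1-s}{C-1},\dots,\frac{1-s}{C-1})$. Its matrices are zero, so $f_{tc}$
does not depend on $c$, and $p_{tc}(\Theta_s)=P_c$. By \eqref{eq:kl},
\[
\varphi(s):=\D(\Theta_s|\tT)=\text{constant}-a\log s-(1-a)\log(1-s).
\]
The path $\Theta_s$ is affine with squared speed $C/(C-1)\leq2$, so $\varphi'$
is $2L$-Lipschitz. Therefore
$2L\geq\varphi''(\delta)\geq a/\delta^2\geq1/(C\delta^2)$. \hfill$\square$

\medskip
\noindent\textbf{Proposition~\ref{prop:main}.} The first part is the classical
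ascent property \cite{dlr}: by \eqref{eq:kl} and \eqref{eq:em},
\begin{equation}\label{eq:ascent}
\cL(\Theta^k)\geq\tL(\Theta^k|\Theta^{k-1})\geq
\tL(\Theta^{k-1}|\Theta^{k-1})=\cL(\Theta^{k-1}).
\end{equation}
The directional derivatives exist because the first term of \eqref{eq:map} is
smooth on a neighborhood of $\fT$, while $R$ is finite and convex.

Now assume the Lipschitz hypothesis. If $C\geq2$, Lemma~\ref{lem:curv} gives
$L\geq1/(2C\delta^2)$ for arbitrarily small $\delta$, which is impossible. Hence
$C=1$, so $p=q=1$ and $\D\equiv0$. Then $\nabla\D\equiv0$, and $\Theta^1$
maximizes $\cL$ itself, so that $g(\Theta^1)=0$. Both minima in \eqref{eq:rate}
are zero. \hfill$\square$

\section{Proof of Proposition~\ref{prop:ext}}\label{app:ext}
Fix $k\geq1$ and write $q=p(\Theta^{k-1})$, $p=p(\Theta^k)$. If $\Theta^{k-1}$
has positive weights, then $q>0$ and the surrogate is $-\infty$ wherever a
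weight is zero. Hence $\Theta^k$ has positive weights too. Let $\D_k$ and
$\nabla\D_k$ be the value and gradient of $\D(\cdot|\Theta^{k-1})$ at
$\Theta^k$. As $\Theta^k$ maximizes $\cL-\D(\cdot|\Theta^{k-1})$ on the convex
set $\fT$, we have
$\cL'(\Theta^k;\Theta-\Theta^k)\leq\langle\nabla\D_k,\Theta-\Theta^k\rangle$
for all $\Theta\in\fT$. This gives $g(\Theta^k)\leq\|\nabla\D_k\|$.

Now let $k\leq K$, and evaluate $\ell$ and $\nabla\ell$ at $\Theta^k$. The prior
cancels in $\D$, so differentiating \eqref{eq:map} and \eqref{eq:sur} gives
$\nabla\D_k=\A[(p-q)\nabla\ell]$. We bound this by the standard Hellinger
distance argument behind Le Cam's inequalities \cite[Sec.~2.4]{tsy}. Applying
$\log x\geq1-1/x$ at $x=\sqrt{q/p}$ shows that
$\D_k\geq2\A[q-\sqrt{pq}]=\A[(\sqrt p-\sqrt q)^2]$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:cs}
\|\nabla\D_k\|^2\leq\A\big[(\sqrt p-\sqrt q)^2\big]\,
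\A\big[(\sqrt p+\sqrt q)^2\|\nabla\ell\|^2\big]
\leq2\D_k\,\A\big[(p+q)\|\nabla\ell\|^2\big].
\end{equation}
The derivative of $\ell_{tc}$ is $1/P_c$ in $P_c$, is
$\sigma^{-2}(\bm\Omega_t\odot\bm e_{tc})\bm z_t^\top$ in each of $\bm L_c$ and
$\bm B_\rho$, and is zero in the other variables. Since
$\|\bm e_{tc}\|^2\leq-2\sigma^2\ell_{tc}$,
\begin{equation}\label{eq:score}
\|\nabla\ell_{tc}\|^2\leq\delta^{-2}+\frac{4Z^2}{\sigma^2}(-\ell_{tc}).
\end{equation}
For $w=p$ and $w=q$, the quantity $\A[w(\ell-\log w)]-R(\Theta^k)$ equals
$\cL(\Theta^k)$ and $\tL(\Theta^k|\Theta^{k-1})$, respectively. Both are at
least $\cL(\Theta^0)$ by \eqref{eq:ascent}. As $R\geq0$ and the entropy
$\A[-w\log w]$ is at most $\log C$, we get
$\A[-w\ell]\leq\log C-\cL(\Theta^0)$ in both cases. Together with \eqref{eq:cs}
and \eqref{eq:score}, this yields
\[
\|\nabla\D_k\|^2\leq4(\delta^{-2}+\kappa)\,\D_k
\leq4(\delta^{-2}+\kappa)\big(\cL(\Theta^k)-\cL(\Theta^{k-1})\big),
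\]
where the last step is again \eqref{eq:ascent}. Summing over $k=1,\dots,K$
proves \eqref{eq:free}.

For $C\geq2$, Lemma~\ref{lem:curv} gives
$\delta^{-2}+\kappa\leq(1+\kappa)\delta^{-2}\leq2C(1+\kappa)L$, and
\eqref{eq:local} follows. For $C=1$, its left-hand side is zero.
\hfill$\square$

\section{Proof of Proposition~\ref{prop:online}}\label{app:online}
The objective minus $Q$ equals $\D(\cdot|\oT)$. All the expectations involved
are differentiable by dominated convergence, since $\|\nabla\ell\|$ is locally
bounded by a multiple of $1+\|\bm y\|^2+\|\bm z\|^2$. By \eqref{eq:kl},
$\D(\cdot|\oT)$ is minimized at $\oT$, so its gradient vanishes there. Thus
$\oT$ is stationary for the objective if and only if it is stationary for $Q$.
A maximizer of $Q$ is stationary for $Q$, which proves the first claim.

For the converse, it suffices to show that $Q$ is concave. Its matrix part is
concave, and its weight part is $\sum_c(\EE[p_c(\oT)]-\epsilon)\log P_c$. The
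latter vanishes if $C=1$. If $C\geq2$, a negative coefficient would make $Q$
unbounded above, contradicting the existence of a maximizer. Hence the weight
part is concave as well. \hfill$\square$

\end{document}
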